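# Online Migration of k Communicating Services of Comparable Size Has Deterministic Competitive Ratio Θ(k) on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cloud services exchange data with one another as well as with their clients, so the best host for one service depends on the hosts of the others. We study the online migration of $k$ such services among at least two datacenters without capacity limits, with the goal of minimizing communication plus migration overhead. Our main result is a centralized deterministic algorithm that is $O(k)$-competitive on every network when the service sizes are within a constant factor of each other. The ratio does not depend on the topology, the number of datacenters or the magnitude of the sizes. We prove a matching lower bound of $2k+1$ on every network. For equal sizes, exactly $2k+1$ is attained deterministically on trees with equal link weights, and on every network by a randomized algorithm against adaptive online adversaries. Some restriction on the sizes is necessary: in the worst case over sizes, the optimal ratio against adaptive online adversaries is exactly $2^{k+1}-1$, and the deterministic ratio lies between this number and its square.

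**Index Terms**—Cloud computing, interdependent services, page migration, online algorithms, competitive analysis

## 1 Introduction

A cloud application usually consists of several services, such as front ends, caches and databases, which may run in different datacenters. Migrating a service shortens some communication paths and lengthens others, and the migration itself loads the network. The operator has to decide without knowing how long the current traffic will last.

Tziritas et al. [1] study this decision for traffic between clients and services. They report a competitive ratio of 3.8 on trees and outline an $O(\log |V|)$ extension to general networks with datacenter set $V$. They leave out dependencies between services, and they do not let the virtual machines of a service be split across datacenters. These restrictions allow each service to be analyzed alone.

Here we remove them. The problem then no longer decomposes. For example, a tightly coupled group may be worth migrating although none of its members is worth migrating alone, and such groups can form and dissolve at any time. We ask how much these dependencies cost an online algorithm, and whether the answer depends on the network.

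Our results for $k$ services are the following.

(a) We give a deterministic algorithm, ANCHOR, that is $O(\kappa)$-competitive on every network, where $\kappa$ is the total size of the services divided by the smallest size (Theorem 1). For sizes within a constant factor of each other this is $O(k)$. The hidden constant is absolute but large.

(b) We prove a lower bound of $2k+1$ for all sizes and all networks with at least two datacenters. It applies to deterministic algorithms, and to randomized ones against adaptive online adversaries (Theorem 2). Hence (a) is optimal up to a constant factor for comparable sizes.

(c) For equal sizes we attain exactly $2k+1$, deterministically on trees with equal link weights (Theorem 3), and on all networks against adaptive online adversaries (Theorem 4).

(d) We show that widely different sizes multiply the ratio. With $k_j$ services of the $j$th size, the optimal ratio against adaptive online adversaries is $2\prod_j(k_j+1)-1$ in the worst case over the values of the sizes (Theorems 2 and 4).

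Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents ANCHOR, and Section 5 presents the two algorithms with exact ratios. All proofs are in Section 6, and Section 7 concludes.

## 2 Related Work

With static traffic, communicating tasks can be placed optimally by minimum cuts on two processors [4] and on trees [5]. Ref. [3] gives distributed algorithms that migrate groups of agents. On general metrics the static problem is 0-extension, and we use its metric relaxation [6].

The online problem with $k=1$ is page migration. Black and Sleator [7] obtained the optimal deterministic ratio 3 on trees and uniform networks. On general networks, Westbrook's coin-flipping algorithm is 3-competitive against adaptive online adversaries [8], and a deterministic 4-competitive algorithm appears in [10].

Two online works are close to ours. Ref. [2] proposes and analyzes distributed migration rules for communicating agents in sensor networks. Taylor [11] considers $k$ mobile objects and pairwise requests, and proves a tight ratio of $k$ for uniform networks in which communication is expensive relative to migration. Our setting has arbitrary distances, and a migration may cost arbitrarily more than a request. We know of no earlier bound for this setting that depends on $k$ alone. Treating it as a metrical task system [14] gives a ratio of order $|V|^k$.

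Other multi-object problems have different difficulties. Dynamic balanced partitioning [12] has pairwise requests, but with uniform distances and capacity limits. In clustering with movement costs [13], the $k$ centers are interchangeable and do not communicate. That work obtains $O(k)$ against adaptive online adversaries on general metrics, and hence $O(k^2)$ deterministically by the derandomization of Ben-David et al. [15]. The same derandomization gives only $O(k^2)$ for our problem, and Theorem 1 avoids this loss.

Several of our tools are borrowed. Windows of geometrically growing length are familiar from streaming algorithms [19], and the forest argument in Lemma 9 is that of Nagamochi and Ibaraki [18]. Theorem 2 uses averaging over offline strategies [14], [17], with widely separated weights as in [21]. Theorem 3 treats a tree link by link, as in [9], and uses the fact that trees are retracts of hypercubes [20]. Theorem 4 extends Westbrook's algorithm, using a weighted form of the potential of Coppersmith et al. [16].

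## 3 System Model and Problem Definition

The network is a finite set $V$ of at least two datacenters with a metric $d$. The value $d(p,q)$ is the overhead of sending one data unit from $p$ to $q$. We scale $d$ so that its smallest positive value is 1. A datacenter may host any number of services.

The services are $1,\dots,k$, and service $v$ has a positive integer size $D_v$. A *placement* $a\in V^k$ puts service $v$ at $a_v$. Changing the placement costs
$$\operatorname{mig}(a,a')=\sum_v D_v\,d(a_v,a'_v).$$

Traffic is a sequence of unit requests $\sigma_1,\dots,\sigma_T$ of two kinds:

- A *client request* joins a service $v$ to an entry point $p\in V$. It costs $\sigma_t(a)=d(a_v,p)$.
- A *service request* joins two distinct services $u,v$. It costs $\sigma_t(a)=d(a_u,a_v)$.

An online algorithm starts at $a^0$. It serves each request from its current placement and may then migrate:
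$$\mathrm{ALG}=\sum_{t=1}^T\big(\sigma_t(a^{t-1})+\operatorname{mig}(a^{t-1},a^t)\big). \tag{1}$$
An offline *schedule* $y^0=a^0,y^1,\dots,y^T$ may migrate before each request. Its cost is
$$\sum_{t=1}^T\big(\operatorname{mig}(y^{t-1},y^t)+\sigma_t(y^t)\big), \tag{2}$$
and OPT is the minimum of Eq. (2).

A deterministic algorithm is $\zeta$-competitive if $\mathrm{ALG}\le\zeta\cdot\mathrm{OPT}+b$ for a constant $b$ independent of the requests. An *adaptive online adversary* chooses $y^t$ and $\sigma_t$ after seeing $a^0,\dots,a^{t-1}$. A randomized algorithm is $\zeta$-competitive against such adversaries if its expected cost is at most $\zeta$ times the expectation of Eq. (2), plus a constant.

## 4 The ANCHOR Algorithm

Put $D=\min_v D_v$ and $\kappa=\sum_v D_v/D$. For each service, ANCHOR looks back just far enough to find $D$ units of traffic that connect it to clients, possibly through other services. The entry points of those clients give an estimate of where the service belongs. The estimates are then clustered, so that services that communicate heavily get the same host.

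**The clock.** A *relaxed schedule* starts at $a^0$ but may use the points of any metric space $X$ that contains $(V,d)$. Its cost is Eq. (2) with every size replaced by $D$. Let $L(t)$ be the least cost of a relaxed schedule for the first $t$ requests. This is a linear program: its variables are the distances among the points of $V$ and the $kt$ positions, subject to the triangle inequalities. The function $L$ is nondecreasing, and $L(T)\le\mathrm{OPT}$. Define
$$\tau_t=\frac{L(t)+1-2^{-t}}{D}\quad(t\ge0),\qquad \tau_{-1}=0 .$$
Then $0=\tau_0<\tau_1<\cdots$, and
$$D\tau_T\le \mathrm{OPT}+1. \tag{3}$$

**Traffic graphs.** For each service $v$ we add $D$ fictitious client requests $(v,a^0_v)$, all with index 0. For an interval $W$ of indices, $G[W]$ is the multigraph whose vertices are the services and one extra vertex $\bot$. It has one edge for each request with index in $W$. A client request joins its service to $\bot$.

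Service $v$ is *anchored* in $W$ if $G[W]$ has $D$ edge-disjoint paths from $v$ to $\bot$. Two services are *linked* in $W$ if $G[W]$ has $D$ edge-disjoint paths between them that avoid $\bot$. All paths are taken to be simple.

**Windows, levels and cells.** For $j\in\mathbb Z$ and $t\ge1$, let
$$b_j(t)=\big(\lfloor\tau_t/2^j\rfloor-1\big)2^j,\qquad W_j(t)=\{r\in\{0,\dots,t\}:\ \tau_{r-1}\ge b_j(t)\}.$$
We have
$$2^j\le\tau_t-b_j(t)<2^{j+1}. \tag{4}$$
Thus $W_j(t)\subseteq W_{j+1}(t)$, and each window is either empty or an interval ending at $t$. It is empty for very small $j$ and contains index 0 for large $j$. So there is a least $j$ for which $v$ is anchored in $W_j(t)$. We call it the *level* of $v$ at time $t$.

A service of level $j$ at time $t$ *visits the cell* $c=(j,\lfloor\tau_t/2^j\rfloor)$. The *width* of this cell is $w_c=2^{j+1}$.

The *lifetime* of a cell $(j,i)$ is the set of times with $\lfloor\tau_t/2^j\rfloor=i$. During its lifetime $b_j$ is constant, so its window $W_j(t)$ only grows. The lifetime splits into at most two *halves*, in each of which $b_{j-1}$ is also constant.

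**Estimates.** When $v$ first visits a cell, ANCHOR chooses $D$ edge-disjoint paths from $v$ to $\bot$ in the cell's window. Let $P_v$ be the multiset of the entry points of their last edges. Among closed balls that are centered at a point of $P_v$ and contain more than $D/2$ points of $P_v$, choose one of least radius. Call its center $x_v$ and its radius $R_v$. These values belong to the cell and are never updated.

**Clusters.** Each cell keeps a family of balls $(p,r)$ with $p\in V$, initially empty. Two balls $(p,r)$ and $(p',r')$ are *adjacent* if $d(p,p')\le r+r'$. A *cluster* is a connected component under adjacency. Its *diameter* is the largest distance between two of its centers. One of its centers is its *leader*.

An inserted ball merges with all clusters adjacent to it. The new cluster inherits the leader of a merged cluster of largest diameter. If no cluster is adjacent, the center of the new ball is the leader.

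```
After serving request t:
1: compute the clock, and the level and cell of every service
2: for each service v that visits its cell for the first time
3:     compute x_v and R_v; insert the ball (x_v, 0) into that cell
4: if request t joins services u, v that visit the same cell
      and are linked in its window
5:     rho = max{ d(x_u, x_v), 6 R_u, 6 R_v }
6:     insert the ball (x_u, 3 rho / 2) into that cell
7: migrate each service v to the leader of the cluster
      that contains (x_v, 0) in its current cell
```

*Fig. 1. Pseudocode of ANCHOR.*

A step needs one linear program and polynomially many maximum flows. It takes time polynomial in $t$, $k$, $D$ and the encoding length of the network.

## 5 Algorithms for Trees and for Arbitrary Sizes

**SWEEP.** Assume that all services have size $D$, and consider two datacenters first. After the first request, SWEEP gathers all services at one datacenter. It then works in phases. A phase begins with all services at one datacenter $p$ and with counters $n_0,n_1,\dots,n_k$ equal to zero. Let $q$ be the other datacenter. A request of positive cost has one of two forms:

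- It joins a service $v$ at $p$ to a service or client at $q$. Then $n_v$ increases by one. If it reaches $D$, then $v$ migrates to $q$ and is called *settled*.
- It joins a settled service to a client at $p$. Then $n_0$ increases by one. If it reaches $D$, all remaining services migrate to $q$ and the phase ends.

Now take a tree with link set $E$ and unit link weights. Let $\chi(p)\in\{0,1\}^E$ record the side of each link on which $p$ lies, so that $d(p,q)=\|\chi(p)-\chi(q)\|_1$. We run one copy of the two-datacenter algorithm per link. Together the copies give each service a vector in $\{0,1\}^E$. SWEEP hosts the service at the image of this vector under a fixed 1-Lipschitz map $f:\{0,1\}^E\to V$ with $f(\chi(p))=p$. The map is constructed in the proof of Theorem 3.

**COIN.** This algorithm allows any network and any sizes. After a request is served, each service $v$ in it migrates to the location of the other endpoint with probability $1/(2D_v)$. For a service request, the two migrations are mutually exclusive events.

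## 6 Competitive Analysis

### 6.1 The Competitive Ratio of ANCHOR

Lemma 1 shows that every window has a relaxed schedule of cost at most $D$ times its width. Lemmas 2–4 show that each ball inserted by ANCHOR captures an amount of that cost proportional to its radius. Lemmas 5 and 6 deduce that leaders stay close to the schedule and move little. Lemma 7 shows that the widths of the cells visited by one service sum to $O(\tau_T)$, with no loss for the number of levels. Lemmas 8 and 9 then bound migration and communication.

For a relaxed schedule $y$ and $0\le s\le t$, write
$$y[s,t]=\sum_{r=\max(s,1)}^{t}\Big(\frac{\sigma_r(y^r)}{D}+\sum_v d(y_v^{r-1},y_v^r)\Big).$$

**Lemma 1.** *For every $t$ there is a relaxed schedule $y$ with $y[s,t]\le\tau_t-\tau_{s-1}$ for all $0\le s\le t$.*

**Proof.** Take a schedule of cost $L(t)$. For $s\ge1$, its first $s-1$ steps cost at least $L(s-1)$. Hence $y[s,t]\le (L(t)-L(s-1))/D\le\tau_t-\tau_{s-1}$. The case $s=0$ is the same as $s=1$. □

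In Lemmas 2–6 we fix an interval $[s,t]$ and an arbitrary relaxed schedule $y$ in a space $X$. We put $h=y[s,t]$, and $B(z,\ell)$ denotes a closed ball of $X$. All estimates in these lemmas are assumed to come from paths in $G[s,t]$.

We describe the cost $h$ by weighted *segments*, which are pairs of points of $X$:

- Each request with index $r\in[s,t]$ gives a segment of weight $1/D$ between the locations of its endpoints under $y^r$.
- Each service $v$ and index $s<r\le t$ give a segment of weight 1 between $y_v^{r-1}$ and $y_v^r$.

Let $\mu$ be the measure on $X$ that places the weight times the length of each segment on each of its two ends. Fictitious requests have length zero, so
$$\mu(X)\le2h. \tag{5}$$

Take a path in $G[s,t]$ that starts at a service $v$ and does not have $\bot$ as an inner vertex, and take $r\in[s,t]$. The path *lifts* to a walk along segments that starts at $y^r_v$. The walk crosses the request segments in the order of the path. Before and after each crossing it follows the trajectory of the current service, forward or backward in time. It ends at $y^r_u$ if the path ends at a service $u$. It ends at the entry point of the last edge if the path ends at $\bot$.

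**Lemma 2.** *Lift $m\le D$ edge-disjoint paths. The walks have total length at most $Dh$. Suppose further that $U\subseteq X$, and that each walk has an end $z$ such that $B(z,\ell)\subseteq U$ and the other end is at distance at least $\ell$ from $z$. Then $\mu(U)\ge m\ell/D$.*

**Proof.** Each request segment is used at most once in total. A simple path visits each service at most once, so each trajectory segment is used at most once per walk. Every segment is therefore used at most $D$ times its weight. This proves the first claim.

For the second, follow each walk from $z$ until it first reaches distance at least $\ell$ from $z$. The segments traversed have total length at least $\ell$, and each has an end in $U$. Summing over the walks gives $m\ell\le D\mu(U)$. □

**Lemma 3.** *Let $v$ have estimate $(x_v,R_v)$, and let $z=y^r_v$ for some $r\in[s,t]$. Then:*

*(a) $d(x_v,z)\le6h$;*

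*(b) if $2R_v\le\ell\le d(x_v,z)$, then $\mu(B(x_v,\ell))\ge\ell/4$;*

*(c) $\mu(B(x_v,3R_v))\ge R_v/4$.*

**Proof.** Lift the $D$ paths of $v$ to walks from $z$ to the points of $P_v$.

(a) By Lemma 2, $\sum_{p\in P_v}d(p,z)\le Dh$. So more than $D/2$ points of $P_v$ lie within $2h$ of $z$. They are pairwise within $4h$, which gives $R_v\le4h$. Two majorities intersect, so one of these points lies within $R_v$ of $x_v$. Thus $d(x_v,z)\le6h$.

(b) More than $D/2$ points $p\in P_v$ satisfy $d(p,x_v)\le\ell/2$. For each of them, $d(p,z)\ge\ell/2$ and $B(p,\ell/2)\subseteq B(x_v,\ell)$. Apply Lemma 2.

(c) Assume $R_v>0$. If $d(x_v,z)\ge2R_v$, use (b) with $\ell=2R_v$. Otherwise $B(z,R_v/2)\subseteq B(x_v,3R_v)$. At least $D/2$ points of $P_v$ are at distance at least $R_v/2$ from $z$. If not, more than $D/2$ points would be pairwise closer than $R_v$, contradicting the minimality of $R_v$. Apply Lemma 2 at the end $z$. □

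**Lemma 4.** *Let $u,v$ be linked in $[s,t]$, and let $\rho=\max\{d(x_u,x_v),6R_u,6R_v\}$. Then $U=B(x_u,3\rho/2)$ satisfies $\mu(U)\ge\rho/24$.*

**Proof.** The set $U$ contains both $B(x_u,\rho/2)$ and $B(x_v,\rho/2)$. If $\rho=6R_u$ or $\rho=6R_v$, the claim follows from Lemma 3(c).

Otherwise $\rho=d(x_u,x_v)$, and $\rho/3\ge2\max(R_u,R_v)$. If $d(x_u,y^t_u)\ge\rho/3$ or $d(x_v,y^t_v)\ge\rho/3$, Lemma 3(b) gives $\mu(U)\ge\rho/12$.

In the remaining case, $d(y^t_u,y^t_v)\ge\rho/3$ and $B(y^t_u,\rho/3)\subseteq U$. Lemma 2, applied to the $D$ paths linking $u$ and $v$, gives $\mu(U)\ge\rho/3$. □

For a cluster $K$, let $\mu(K)$ be the measure of the union of its balls in $X$. Non-adjacent balls are disjoint in $X$, by the triangle inequality.

**Lemma 5.** *Consider a cell at a moment when its window is contained in $[s,t]$. Each of its clusters satisfies $\operatorname{diam}K\le144\,\mu(K)$.*

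**Proof.** Every ball of radius $r$ in the cell has measure at least $r/36$. This is trivial for $r=0$, and it is Lemma 4 for the other balls.

Join two balls of $K$ by a shortest chain of adjacent balls, with radii $r_1,\dots,r_n$. Their centers are at distance at most $2\sum_i r_i$. Since the chain is shortest, the balls in odd positions are pairwise non-adjacent, and hence disjoint. The same holds for the even positions. Therefore $\sum_i r_i\le2\cdot36\,\mu(K)$. □

From here on, $\gamma=300$.

**Lemma 6.** *Consider a cell at a moment when its window is contained in $[s,t]$, and a service $v$ that has visited it. Then:*

*(a) the leader of the cluster of $(x_v,0)$ is within $\gamma h$ of $y^r_v$, for every $r\in[s,t]$;*

*(b) the changes of this leader so far have total length at most $2\gamma h$.*

**Proof.** By Lemma 5 and Eq. (5), every cluster has diameter at most $288h$. Together with Lemma 3(a), this proves (a).

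For (b), suppose the leader has changed $n$ times. At the $i$th change, the cluster $K_i$ of $v$ receives the leader of a different cluster $K_i'$, with $\operatorname{diam}K_i'\ge\operatorname{diam}K_i$. For $i<n$, the old and new leaders are both centers in $K_{i+1}$. So the $i$th change has length at most
$$\operatorname{diam}K_{i+1}\le\operatorname{diam}K'_{i+1}\le144\,\mu(K'_{i+1}).$$

If $i<i'$, then $K_i'\subseteq K_{i'}$, and $K_{i'}$ and $K'_{i'}$ are distinct clusters at the same moment. Hence $K'_1,\dots,K'_n$ cover pairwise disjoint subsets of $X$. The first $n-1$ changes therefore have total length at most $144\,\mu(X)\le288h$. The last change has length at most $288h$. □

**Lemma 7.** *For each service, the widths of the distinct cells that it visits sum to at most $128\,\tau_T$.*

**Proof.** Fix $v$, and define
$$\theta_t=\max\{\tau_{s-1}:\ 0\le s\le t,\ v\text{ is anchored in }[s,t]\}.$$
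This sequence is nondecreasing, with $\theta_0=0$ and $\theta_t\le\tau_t$. Service $v$ is anchored in $W_j(t)$ exactly when $\theta_t\ge b_j(t)$. If $v$ visits a cell $c$ of level $j$ at time $t$, then $b_j(t)\le\theta_t<b_{j-1}(t)$. By Eq. (4),
$$w_c/4<\tau_t-\theta_t<w_c. \tag{6}$$

Put $\lambda_t=\tau_t+\theta_t$, which is strictly increasing. Interpolate $\tau$ and $\theta$ linearly as functions of $\lambda\in[0,\lambda_T]$. Their slopes are nonnegative and sum to 1. So both $\tau$ and $A=\tau-\theta$ are 1-Lipschitz in $\lambda$.

For each visited cell $c$, choose one time $t$ of a visit and let $I_c=[\lambda_t-w_c/8,\lambda_t]$. By Eq. (6), $I_c\subseteq[0,\lambda_T]$.

Suppose $\lambda\in I_c$. Then $w_c/8<A(\lambda)<9w_c/8$, which leaves at most four powers of two for $w_c$. Also $\tau(\lambda)\le\tau_t\le\tau(\lambda)+w_c/8$, which leaves at most two cells of each width. Thus each $\lambda$ lies in at most eight of the intervals, and
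$$\sum_c w_c/8\le8\lambda_T\le16\tau_T.\qquad□$$

**Lemma 8.** *Each service travels a total distance of at most $1280\,\gamma\tau_T$.*

**Proof.** Fix $v$ and a cell $c$ of level $j$ that it visits. Within one half of the lifetime of $c$, both $W_j$ and $W_{j-1}$ only grow. So the times in that half at which $v$ has level $j$ form an interval. Hence $v$ enters $c$ at most twice and leaves it at most twice.

*Moves inside $c$.* Let $[s,t]$ be the window of $c$ at the last time $t\le T$ of its lifetime. Lemma 1 and Eq. (4) give a schedule with $h\le w_c$. By Lemma 6(b), these moves have total length at most $2\gamma w_c$.

*Moves between cells.* Suppose $v$ visits $c$ at time $t-1$ and $c'\ne c$ at time $t$. Let $s$ be the smaller of the first indices of their windows. The window of $c'$ contains $t$, so $\tau_t-\tau_{t-1}<w_{c'}$. With Eq. (4) this gives $\tau_t-\tau_{s-1}\le w_c+w_{c'}$.

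Take the schedule of Lemma 1 for time $t$, and apply Lemma 6(a) to both cells. Both $a_v^{t-1}$ and $a_v^t$ are within $\gamma(w_c+w_{c'})$ of $y^t_v$. We charge $2\gamma w_c$ to $c$ and $2\gamma w_{c'}$ to $c'$.

*The first move.* The window of the cell $c$ visited at time 1 is $[0,1]$. Lemmas 1 and 6(a), with $r=0$, bound this move by $\gamma w_c$. We count it as an entry into $c$.

Each visited cell is charged at most $2\gamma w_c+4\cdot2\gamma w_c=10\gamma w_c$. Lemma 7 completes the proof. □

**Lemma 9.** $\sum_t\sigma_t(a^t)\le128(6\gamma+1)\,kD\tau_T$.

**Proof.** Consider a request with $\sigma_t(a^t)>0$. Let $v$ be a service in it of highest level at time $t$, and assign the request to the cell that $v$ visits. Fix a cell $c$ of level $j$, visited by $k_c\ge1$ distinct services. We show that at most $3Dk_c$ requests are assigned to it.

*Type 1: the other endpoint is a client or a service of lower level.* Fix $v$ and one half of the lifetime of $c$. Suppose that $v$ has $D+1$ such requests in this half, at times $t_0<\dots<t_D$.

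For $i\ge1$ we have $\tau_{t_i-1}\ge\tau_{t_0}\ge b_{j-1}(t_0)=b_{j-1}(t_D)$. So the last $D$ requests lie in $W=W_{j-1}(t_D)$. The other endpoint of request $t_i$ is either $\bot$ or a service anchored in $W_{j-1}(t_i)\subseteq W$.

Now take any cut of $G[W]$ that separates $v$ from $\bot$. Either it separates one of these anchored services from $\bot$, or it contains all $D$ of the requests. In both cases it has at least $D$ edges. By Menger's theorem $v$ is anchored in $W$, although its level at time $t_D$ is $j$. This is a contradiction, so there are at most $2Dk_c$ requests of type 1.

*Type 2: both endpoints are services of level $j$.* They are not linked in $W_j(t)$. Otherwise line 6 of Fig. 1 would have put their balls in one cluster, giving $\sigma_t(a^t)=0$.

Process the type 2 requests in order of arrival. Put each into the first of the forests $F_1,F_2,\dots$ in which it closes no cycle. If a request enters $F_i$, its endpoints are joined by the request itself and by a path in each earlier forest. These $i$ paths are edge-disjoint, avoid $\bot$ and lie in the current window, so $i<D$. Each forest has fewer than $k_c$ edges. Hence there are at most $Dk_c$ requests of type 2.

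*The cost of the assigned requests.* Take the final window of $c$ and the schedule $y$ of Lemma 1, so that $h\le w_c$. At the time $t$ of an assigned request, each of its services visits a cell whose window is contained in this final window. Lemma 6(a) gives
$$\sigma_t(a^t)\le\sigma_t(y^t)+2\gamma w_c .$$
The terms $\sigma_t(y^t)$ sum to at most $Dw_c$. The requests assigned to $c$ therefore cost at most $(6\gamma+1)Dk_cw_c$. Finally, $\sum_c k_cw_c\le128k\tau_T$ by Lemma 7. □

**Theorem 1.** *On every network and for all sizes, ANCHOR satisfies*
$$\mathrm{ALG}\le10^6\,\kappa\,(\mathrm{OPT}+1),\qquad\text{where }\kappa=\sum_vD_v\big/\min_vD_v .$$
*In particular, it is $O(k)$-competitive when the sizes are within a constant factor of each other.*

**Proof.** By the triangle inequality, $\sigma_t(a^{t-1})\le\sigma_t(a^t)+\sum_v d(a^{t-1}_v,a^t_v)$. So ALG is at most $\sum_t\sigma_t(a^t)$ plus the sum over $v$ of $D_v+1$ times the distance traveled by $v$. We have $k\le\kappa$ and $\sum_v(D_v+1)\le2\kappa D$. Lemmas 8 and 9 now give
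$$\mathrm{ALG}\le128(26\gamma+1)\,\kappa D\tau_T=998528\,\kappa D\tau_T .$$
Eq. (3) completes the proof. □

### 6.2 Lower Bounds

**Theorem 2.** *Partition the services into nonempty groups $S_1,\dots,S_m$, and let $N=\prod_j(|S_j|+1)$. Suppose $\varepsilon\ge0$ satisfies*
$$(2N-1)\sum_{u\in S_{j+1}\cup\dots\cup S_m}D_u\le\varepsilon D_v\qquad\text{for all }j\text{ and all }v\in S_j. \tag{7}$$
*Then, on every network, no deterministic algorithm has a ratio below $(2N-1)/(1+\varepsilon)$. The same holds for randomized algorithms against adaptive online adversaries. Taking $m=1$ and $\varepsilon=0$ gives the lower bound $2k+1$ for all sizes.*

**Proof.** Choose $p,q\in V$ with $d(p,q)=1$. Call the location $q$ *right* and every other location *left*. A request or migration between left and right covers distance at least 1.

*Pointers.* Order the group $S_j$ as $z^j_1,\dots,z^j_{k_j}$. For $0\le i\le k_j$, let $Y^j_i$ place its first $i$ services at $p$ and the rest at $q$. The adversary keeps a pointer $i_j\in\{0,\dots,k_j\}$ for each group. Before each request it applies the following steps for as long as one is possible:

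- If $i_j<k_j$ and the algorithm has $z^j_{i_j+1}$ on the left, increase $i_j$ by one.
- If $i_j>0$ and the algorithm has $z^j_{i_j}$ on the right, decrease $i_j$ by one.

Consider the total size of the services whose side under the algorithm differs from their side under $Y^j_{i_j}$. A step that passes service $v$ decreases this total by $D_v$. A migration increases it by at most the cost of that migration. So the steps terminate, and the sizes passed by all steps sum to at most the algorithm's migration cost plus a constant.

*Requests.* Let $l_0$ be a client at $p$ and $r_0$ a client at $q$. For $j=1,\dots,m$, put $z^j_0=l_{j-1}$ and $z^j_{k_j+1}=r_{j-1}$, and define
$$(l_j,r_j)=(z^j_{i_j},z^j_{i_j+1}).$$
The adversary requests $(l_m,r_m)$, which contains at least one service. By induction, each $l_j$ is on the left and each $r_j$ is on the right. The algorithm therefore pays at least 1.

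*Offline schedules.* Let $i=(i_1,\dots,i_m)$. Each of the $N$ possible pointer vectors $e$ defines a placement, as follows. If $e=i$, place each group $S_j$ by $Y^j_{e_j}$. Otherwise let $j$ be the first index with $e_j\ne i_j$. Place each group $S_{j'}$ with $j'\le j$ by $Y^{j'}_{e_{j'}}$. Place all later groups at $p$ if $e_j>i_j$, and at $q$ if $e_j<i_j$.

If $e\ne i$, then $l_j$, $r_j$ and all later groups share one location, so the request costs 0. If $e=i$, it costs 1.

We maintain $2N-1$ schedules: one with vector $i$, and two with each other vector. Together they pay 1 per request. When a pointer step passes a service $v\in S_j$, one of the two schedules holding the new pointer vector switches to the old one. Within $S_1,\dots,S_j$, the only change is that this schedule migrates $v$. By Eq. (7), rearranging the later groups in all schedules costs at most $\varepsilon D_v$.

The total cost of the $2N-1$ schedules is thus at most $(1+\varepsilon)\mathrm{ALG}$ plus a constant, for every outcome of the algorithm's random choices. Each schedule is produced online, and $\mathrm{ALG}\ge T$. Summing the competitive inequality over the schedules and letting $T\to\infty$ proves both claims. □

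### 6.3 The Competitive Ratios of SWEEP and COIN

**Theorem 3.** *For equal sizes, SWEEP is $(2k+1)$-competitive on every tree with equal link weights.*

**Proof.** Consider two datacenters first. In one phase SWEEP pays at most $(k+1)D$ for requests and $kD$ for migrations.

Every schedule $y$ pays at least $D$ in each completed phase. This is clear if it migrates during the phase, so suppose it does not. If $y$ keeps at $q$ all services that become settled, it pays for the $D$ requests counted by $n_0$. Otherwise, let $v$ be the first service to settle among those that $y$ keeps at $p$. The $D$ requests counted by $n_v$ join $v$ to clients at $q$ or to services that settled earlier. All of these are at $q$ under $y$, so $y$ again pays $D$. The initial gathering and the last phase add a constant.

For a tree, we construct $f$ one vector at a time, starting from $f(\chi(p))=p$. For a new vector $\xi$, consider the balls of the tree with centers $f(\xi')$ and radii $\|\xi-\xi'\|_1$, over all $\xi'$ already mapped. The radii are integers, and the distance between two centers is at most the sum of their radii. So every two of these balls share a vertex. Pairwise intersecting subtrees of a tree have a common vertex, which we take as $f(\xi)$.

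Since $f$ is 1-Lipschitz and $f(\chi(p))=p$, SWEEP pays at most the sum of the costs of its copies. The cost of any schedule on the tree is the sum of the costs of its projections onto the links. Summing the two-datacenter bound over the links proves the theorem. □

**Theorem 4.** *Order the sizes as $D_1\ge\dots\ge D_k$. Let $Q_u=\sum_{z\ge u}D_z$ and*
$$\alpha=2\prod_{u=1}^k\Big(1+\frac{D_u}{Q_u}\Big)-1 .$$
*On every network, COIN is $\alpha$-competitive against adaptive online adversaries, and there is a deterministic $\alpha^2$-competitive algorithm.*

**Proof.** Put $g_k=4$. For $u=k-1,\dots,1$, put $\beta_u=g_{u+1}/Q_u$ and $g_u=g_{u+1}+D_u\beta_u$. Since $D_k=Q_k$, we get $g_1=\alpha+1$. The $\beta_u$ are nondecreasing in $u$, because
$$\beta_{u-1}=\beta_u\,\frac{Q_u+D_u}{Q_u+D_{u-1}}\le\beta_u .$$
For $z>v$ we therefore have $D_z\beta_v\le D_{z-1}\beta_{z-1}$. It follows that, for $0\le u<v\le k$,
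$$\sum_{z>u,\ z\ne v}D_z\beta_{\min(v,z)}\le\sum_{z=u+1}^{k-1}D_z\beta_z=g_{u+1}-4. \tag{8}$$

We use the potential $\Phi(a,y)=\alpha M+S$, where
$$M=\sum_vD_v\,d(a_v,y_v),\qquad S=\sum_{u<v}\beta_uD_uD_v\,d(a_u,a_v).$$
A migration by the adversary increases $\Phi$ by at most $\alpha$ times its cost. We claim that for all $a$, $y$ and every request $\sigma$, the next placement $a'$ of COIN satisfies
$$\sigma(a)+\mathbb E\big[\operatorname{mig}(a,a')+\Phi(a',y)\big]-\Phi(a,y)\le\alpha\,\sigma(y). \tag{9}$$
Write $\delta=\sigma(a)$.

*A client request $(v,p)$.* COIN pays $3\delta/2$ in expectation. Eq. (8) with $u=0$ gives $\mathbb E\Delta S\le(\alpha-3)\delta/2$. Also
$$\mathbb E\Delta M=\tfrac12\big(d(p,y_v)-d(a_v,y_v)\big)\le\sigma(y)-\delta/2 .$$
These bounds give Eq. (9).

*A service request $(u,v)$ with $u<v$.* COIN pays $2\delta$ in expectation, and
$$\mathbb E\Delta M=\tfrac12\big(d(a_v,y_u)-d(a_v,y_v)+d(a_u,y_v)-d(a_u,y_u)\big)\le\sigma(y).$$
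For $S$ we have
$$2\,\mathbb E\Delta S=-\beta_u(D_u+D_v)\delta+\sum_{z\ne u,v}D_z\big(\beta_{\min(v,z)}-\beta_{\min(u,z)}\big)\big(d(a_u,a_z)-d(a_v,a_z)\big).$$
The terms with $z<u$ vanish. In the other terms the difference of the $\beta$'s is nonnegative, and the difference of the distances is at most $\delta$. By Eq. (8) and $\beta_uQ_u=g_{u+1}$,
$$2\,\mathbb E\Delta S\le\delta\Big(-\beta_uQ_u+\sum_{z>u,\ z\ne v}D_z\beta_{\min(v,z)}\Big)\le-4\delta .$$
This proves Eq. (9). Summing over time shows that COIN is $\alpha$-competitive, with additive constant $S(a^0)$.

The deterministic bound follows the method of [15]. Let $y^t$ be the random placement from which an imaginary run of COIN serves $\sigma_t$. Its distribution can be computed online. After serving $\sigma_t$, consider the placements that COIN could reach from $a^{t-1}$, of which there are at most three. Choose as $a^t$ one that minimizes $\operatorname{mig}(a^{t-1},a^t)+\mathbb E\,\Phi(a^t,y^t)$. A minimum is at most an average, so Eq. (9) holds for this choice in expectation over $y^t$. Hence
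$$\mathrm{ALG}\le\alpha\,\mathbb E[\mathrm{COIN}]+S(a^0)\le\alpha^2\,\mathrm{OPT}+(\alpha+1)S(a^0).\qquad□$$

**Corollary 1.** *The following hold on every network.*

*(a) For sizes within a constant factor of each other, the optimal deterministic ratio is $\Theta(k)$.*

*(b) For equal sizes, the optimal ratio against adaptive online adversaries is $2k+1$. On trees with equal link weights this is also the optimal deterministic ratio.*

*(c) Let there be $m$ distinct sizes with multiplicities $k_1,\dots,k_m$, and put $N=\prod_j(k_j+1)$. The supremum, over the values of the sizes, of the optimal ratio against adaptive online adversaries is $2N-1$. For deterministic algorithms it lies between $2N-1$ and $(2N-1)^2$. For unrestricted sizes these statements hold with $N=2^k$.*

**Proof.** If $u$ is the $i$th last service of its size, then $Q_u\ge iD_u$. So the services of the $j$th size contribute at most $\prod_{i=1}^{k_j}(1+1/i)=k_j+1$ to the product in Theorem 4. Thus $\alpha\le2N-1\le2^{k+1}-1$.

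For the lower bound in (c), group the services by decreasing size. Sufficiently separated sizes satisfy Eq. (7) for any given $\varepsilon>0$. All claims now follow from Theorems 1–4. □

## 7 Conclusions and Future Directions

For $k$ services of comparable size, dependencies raise the deterministic competitive ratio from a constant to $\Theta(k)$, and the topology of the network affects it only by a constant factor. When sizes differ widely, the ratio can be exponential in $k$ even on two datacenters.

These results are theoretical. Unlike the algorithm of [1], ANCHOR is centralized and stores the request history, and we have not optimized its constant. Three questions remain: **(a)** Can a deterministic algorithm attain exactly $2k+1$ for equal sizes on every network of tree shape, whatever the link weights? **(b)** Can a deterministic distributed algorithm with bounded memory attain $O(k)$ on general networks? **(c)** Is the deterministic ratio for unrestricted sizes $\Theta(2^k)$?

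## References

[1] N. Tziritas, S. U. Khan, T. Loukopoulos, S. Lalis, C.-Z. Xu, K. Li, and A. Y. Zomaya, "Online inter-datacenter service migrations," *IEEE Trans. Cloud Comput.*, 2020, doi:10.1109/TCC.2017.2680439.

[2] N. Tziritas, S. Lalis, S. U. Khan, T. Loukopoulos, C.-Z. Xu, and P. Lampsas, "Distributed online algorithms for the agent migration problem in WSNs," *Mobile Netw. Appl.*, vol. 18, 2013.

[3] N. Tziritas, S. U. Khan, T. Loukopoulos, S. Lalis, C.-Z. Xu, and P. Lampsas, "Single and group agent migration: Algorithms, bounds, and optimality issues," *IEEE Trans. Comput.*, vol. 63, 2014.

[4] H. S. Stone, "Multiprocessor scheduling with the aid of network flow algorithms," *IEEE Trans. Softw. Eng.*, vol. 3, 1977.

[5] C. H. Lee and K. G. Shin, "Optimal task assignment in homogeneous networks," *IEEE Trans. Parallel Distrib. Syst.*, vol. 8, 1997.

[6] A. V. Karzanov, "Minimum 0-extensions of graph metrics," *European J. Combin.*, vol. 19, 1998.

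[7] D. L. Black and D. D. Sleator, "Competitive algorithms for replication and migration problems," Tech. Rep. CMU-CS-89-201, 1989.

[8] J. Westbrook, "Randomized algorithms for multiprocessor page migration," *SIAM J. Comput.*, vol. 23, 1994.

[9] M. Chrobak, L. L. Larmore, N. Reingold, and J. Westbrook, "Page migration algorithms using work functions," *J. Algorithms*, vol. 24, 1997.

[10] M. Bienkowski, J. Byrka, and M. Mucha, "Dynamic beats fixed: On phase-based algorithms for file migration," in *Proc. ICALP*, 2017.

[11] D. S. Taylor, "Online distributed object migration," in *Proc. WAOA 2006*, LNCS 4368.

[12] C. Avin, M. Bienkowski, A. Loukas, M. Pacut, and S. Schmid, "Dynamic balanced graph partitioning," *SIAM J. Discrete Math.*, vol. 34, 2020.

[13] C. Coester, Y. Huang, and M. Mitzenmacher, "Competitive online clustering with movement cost," arXiv:2610.22824, 2026.

[14] A. Borodin, N. Linial, and M. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, vol. 39, 1992.

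[15] S. Ben-David, A. Borodin, R. Karp, G. Tardos, and A. Wigderson, "On the power of randomization in on-line algorithms," *Algorithmica*, vol. 11, 1994.

[16] D. Coppersmith, P. Doyle, P. Raghavan, and M. Snir, "Random walks on weighted graphs and applications to on-line algorithms," *J. ACM*, vol. 40, 1993.

[17] M. S. Manasse, L. A. McGeoch, and D. D. Sleator, "Competitive algorithms for server problems," *J. Algorithms*, vol. 11, 1990.

[18] H. Nagamochi and T. Ibaraki, "A linear-time algorithm for finding a sparse k-connected spanning subgraph of a k-connected graph," *Algorithmica*, vol. 7, 1992.

[19] M. Datar, A. Gionis, P. Indyk, and R. Motwani, "Maintaining stream statistics over sliding windows," *SIAM J. Comput.*, vol. 31, 2002.

[20] H.-J. Bandelt, "Retracts of hypercubes," *J. Graph Theory*, vol. 8, 1984.

[21] A. Fiat and M. Ricklin, "Competitive algorithms for the weighted server problem," *Theoret. Comput. Sci.*, vol. 130, 1994.
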